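\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PERM}{\mathrm{PERM}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
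\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\allowdisplaybreaks

\title{Almost-iid states: sharp entropy asymptotics\\ and conversion to and from iid states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazzola, Sutter and Renner showed that the conditional entropy of an almost-iid state on $n$ finite-dimensional systems with $r=o(n)$ defects equals its iid value up to $o(n)$. We strengthen this theorem in two ways. First, we determine the error. For a fixed reference state and $1\le r\le n/2$, the largest deviation in either direction is $x_r\sqrt{nV}+O(r\log\frac nr)$, where $V$ is the conditional entropy variance and $x_r$ is the largest zero of the Hermite polynomial $\mathrm{He}_{r+1}$. Second, we pass from entropies to states. For $r=o(n)$, a permutation-invariant almost-iid state and its iid counterpart can be converted into each other, with vanishing error in trace distance, using $o(n)$ qubits of communication between the parties who share them. As an application, the two-way distillable entanglement per copy of such states converges to the iid value, which answers a question of the same authors.
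\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Rates in quantum information theory are usually computed for independent and identically distributed (iid) states $\sigma^{\otimes n}$. Symmetry alone delivers less. The exponential de Finetti theorem~\cite{renner07} leads to \emph{almost-iid} states, in which up to $r$ of the $n$ systems are defective and the locations of the defects may be in superposition. A single defect can make such a state orthogonal to $\sigma^{\otimes n}$, so iid results do not carry over by continuity in trace distance.

Mazzola, Sutter and Renner~\cite{MSR} gave a definition that covers mixed states. Their main result~\cite[Theorem~4.1]{MSR} is that an almost-iid state $\rho$ in $\sigma_{AB}$ with $r=o(n)$ defects satisfies
\begin{align}\label{eq_MSR}
H(A_1^n|B_1^n)_\rho=nH(A|B)_\sigma+o(n)\,.
\end{align}
They deduced the analogous statement for squashed entanglement, and asked about distillable entanglement, entanglement cost and the relative entropy of entanglement.

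Much has been learned since. Girardi, De Palma and Lami~\cite{GDL} introduced the larger classes of Wasserstein and weakly almost-iid sources. The quantum Wasserstein distance~\cite{DMTL} between $\rho$ and $\sigma^{\otimes n}$ is at most $2\sqrt{nr}$ (\cite[Lemma~2.3]{MSR2}, refining~\cite{GDL}). Together with the continuity bound of~\cite{DT}, this gives an error $O(\sqrt{nr}\log\frac nr)$ in~\eqref{eq_MSR}, the best two-sided estimate that we know of. The relative entropy of entanglement was shown to be robust in~\cite{MSR2}. Datta~\cite{datta} proved that, asymptotically, almost-iid states cost no more entanglement than iid states and yield no less. The matching lower bound on the cost appears in~\cite{EC1}; see also~\cite{EC2}. Robust protocols have been constructed for several tasks~\cite{GDDL,merging,universal}. Mazzola and Renner~\cite{MR} showed that the worst-case distillation rate over an operationally defined class of sources is the iid rate. Along the way they converted almost-iid Bell pairs into perfect ones. Whether an \emph{individual} almost-iid state in a mixed $\sigma$ can yield more entanglement than $\sigma^{\otimes n}$ is left open in~\cite{MSR,datta}.

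Our first result is the sharp form of~\eqref{eq_MSR}. For fixed $\sigma_{AB}$ and $1\le r\le n/2$, the largest and the smallest value of $H(A_1^n|B_1^n)_\rho$ are
\begin{align}\label{eq_intro_sharp}
nH(A|B)_\sigma\pm x_r\sqrt{n\,V(A|B)_\sigma}+O\Big(r\log\frac nr\Big)\,.
\end{align}
Here $V(A|B)_\sigma$ is the conditional entropy variance, and the numbers $x_1=1$, $x_2=\sqrt3,\dots$ are zeros of Hermite polynomials with $x_r\sim2\sqrt r$. If the variance is positive and $r=o(n)$, the last term is negligible against the second. See Theorem~\ref{thm_sharp}.

Our second result shows that~\eqref{eq_MSR} reflects an equivalence between the states themselves. If $\rho$ is a permutation-invariant almost-iid state with $r=o(n)$, then
\begin{align}\label{eq_intro_conv}
\sigma^{\otimes n}\ \longleftrightarrow\ \rho\qquad\text{with $o(n)$ qubits of communication and error $o(1)$}\,.
\end{align}
The protocol that restores $\sigma^{\otimes n}$ need not know $\rho$. It works on every permutation-invariant input whose two-site marginal is close to $\sigma^{\otimes2}$. No assumption on the rank or the spectrum of $\sigma$ is made. See Theorem~\ref{thm_conv}.

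Section~\ref{sec_robust} draws the consequences. Every asymptotically continuous quantity that can grow by at most a constant per communicated qubit is robust. This gives one proof for~\eqref{eq_MSR} and for the known results on squashed entanglement, relative entropy of entanglement and entanglement cost. With one more step we obtain the missing upper bound on the distillable entanglement, which settles~\cite[Question~5.2]{MSR} (Theorem~\ref{thm_ED}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost-iid states and swap protocols}\label{sec_prelim}
All systems are finite-dimensional, logarithms are binary, and $h$ is the binary entropy. We write $\St(\cH)$ for the states on $\cH$, and $X_1^n$ for $n$ copies of a system $X$, which we call \emph{sites}. For a single-site operator $O$, its copy on site $i$ is $O_i$. The channel $\PERM$ averages over all permutations of the sites. For a unit vector $\ket\theta$ we put $\theta=\proj\theta$, and we count defects with the operator
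\begin{align}
N_\theta:=\sum_{i=1}^n(\id-\theta)_i\,.
\end{align}
Let $\Pi_r$ project onto the eigenspaces of $N_\theta$ with eigenvalue at most $r$. Its range is the span of all vectors that equal $\ket\theta$ on some $n-r$ sites. The definition of~\cite{MSR} therefore reads as follows.

\begin{definition}[Almost-iid states~\cite{MSR}]
Let $\sigma\in\St(\cH_X)$. A state $\rho$ on $X_1^n$ belongs to $\bar\St^n(\cH_X,\sigma^{\otimes n-r})$ if, for some purification $\ket\theta_{XE}$ of $\sigma$, it has an extension $\rho_{X_1^nE_1^n}$ supported in the range of $\Pi_r$. If the extension can also be chosen permutation-invariant, $\rho$ is \emph{almost-iid in $\sigma$ with $r$ defects}, and we write $\rho\in\St^n(\cH_X,\sigma^{\otimes n-r})$.
\end{definition}

For a matrix $M$ let $\vc(M):=\sum_{a,b}M_{ab}\ket a\ket b$. The two marginals of this vector are $MM^\dagger$ and $(M^\dagger M)^T$.

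\begin{remark}[Basic properties]\label{rmk_basic}\
\begin{enumerate}[(a)]
\item We may take $E\cong X$ and $\ket\theta=\vc(\sqrt\sigma)$, and we do so throughout. Indeed, a channel on the purifying system maps any purification $\ket{\theta'}$ to this one. Each of its Kraus operators sends $\ket{\theta'}$ to a multiple of $\ket\theta$, so applying the channel to all sites creates no defects.
\item If $X=AB$ and $\rho\in\bar\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$, then $\rho_{B_1^n}\in\bar\St^n(\cH_B,\sigma_B^{\otimes n-r})$, because $A$ can be counted as part of $E$.
\item A permutation-invariant extension has $\tr[\rho N_\theta]\le r$. By the union bound and the Fuchs--van de Graaf inequality,
\begin{align}\label{eq_marginals}
\bra\theta\rho_{X_1E_1}\ket\theta\ge1-\frac rn\qquad\text{and}\qquad\norm{\rho_{X_1^2E_1^2}-\theta^{\otimes2}}_1\le2\sqrt{\frac{2r}n}\le3\sqrt{\frac rn}\,.
\end{align}
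\end{enumerate}
\end{remark}

We measure communication in a model that does not depend on how a site is divided among parties.

\begin{definition}[Swap protocols]
A \emph{helper} owns a finite workspace of arbitrary size. A \emph{swap of size $k$} uses two workspace registers: a register $I$ with one basis vector for each set of at most $k$ sites, and $k$ systems $X'_1,\dots,X'_k$ isomorphic to $X$. Controlled on $I=\{i_1<i_2<\cdots\}$, it exchanges $X_{i_j}$ with $X'_j$ for all $j\le|I|$. Its \emph{cost} is the logarithm of the joint dimension of the two registers.

In a \emph{swap protocol} the helper prepares the workspace, alternates swaps with arbitrary unitaries on the workspace, and finally discards the workspace. The cost of the resulting channel on $X_1^n$ is the total cost of the swaps.
\end{definition}

For $d=\dim\cH_X$ and $k\le n/2$, a swap of size $k$ costs at most
\begin{align}\label{eq_swapcost}
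n\,h(k/n)+k\log d\,.
\end{align}

\begin{lemma}\label{lem_cost}
Let $X=AB$ and let $\cP$ be a swap protocol of cost $c$.
\begin{enumerate}[(i)]
\item Alice and Bob, who hold $A_1^n$ and $B_1^n$, can implement $\cP$ by sending at most $4c$ qubits, and hence by LOCC and at most $4c$ Bell pairs.
\item For every state $\tau$ we have $|H(A_1^n|B_1^n)_{\cP(\tau)}-H(A_1^n|B_1^n)_\tau|\le4c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one swap of cost $m$, and let $M$ consist of its two registers. The swap is the product of a unitary on $A_1^nM$ and a unitary on $B_1^nM$. For (i), Alice plays the helper and sends $M$ to Bob and back. This takes $2\lceil m\rceil\le4m$ qubits, which can be teleported.

For (ii), recall that $|H(ZM)-H(Z)|\le m$ for any system $Z$. A unitary on $ZM$ thus changes $H(Z)$ by at most $2m$. Apply this to $Z=A_1^nB_1^n$ and to $Z=B_1^n$, and sum over the swaps.
\end{proof}

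%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharp asymptotics of the conditional entropy}\label{sec_sharp}
For a state $\sigma_X$, let $K^X$ equal $-\log\sigma_X$ on the support of $\sigma_X$ and zero on its kernel. For $\sigma_{AB}$ put $K:=K^{AB}-\id_A\otimes K^B$. Then $\tr[\sigma K]=H(A|B)_\sigma$, and the conditional entropy variance is
\begin{align}
V(A|B)_\sigma:=\tr[\sigma K^2]-H(A|B)_\sigma^2\,.
\end{align}
The Hermite polynomials are given by $\mathrm{He}_0=1$, $\mathrm{He}_1=x$ and $\mathrm{He}_{j+1}=x\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$. Let $x_r$ be the largest zero of $\mathrm{He}_{r+1}$. By the recursion, $x_r$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt r$. The last $2\times2$ block and the row sums show that $\sqrt r\le x_r\le2\sqrt r$. A test vector that is constant on the last $\lceil\sqrt r\rceil$ coordinates and zero elsewhere shows that $x_r/\sqrt r\to2$.

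\begin{theorem}\label{thm_sharp}
For every $\sigma_{AB}\in\St(\cH_{AB})$ there is a constant $c_\sigma$ such that, for all $1\le r\le n/2$,
\begin{align}
\Big|\sup_\rho H(A_1^n|B_1^n)_\rho-nH(A|B)_\sigma-x_r\sqrt{nV(A|B)_\sigma}\Big|&\le c_\sigma\,r\log\frac nr\,,\\
\Big|\inf_\rho H(A_1^n|B_1^n)_\rho-nH(A|B)_\sigma+x_r\sqrt{nV(A|B)_\sigma}\Big|&\le c_\sigma\,r\log\frac nr\,.
\end{align}
Here $\rho$ may range over either $\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$ or $\bar\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$.
\end{theorem}

In particular, one defect can already move the entropy by about $\sqrt{nV(A|B)_\sigma}$. This requires superposition. For mixtures $\PERM(\sigma^{\otimes n-r}\otimes\omega)$, Lemma~\ref{lem_linear} below gives a deviation of only $O(r\log\frac nr)$.

The order of the remainder cannot be improved in general. Take $B$ trivial and $\sigma_A=\proj0$, so that the variance vanishes. The almost-iid state $\PERM(\proj0^{\otimes n-r}\otimes\proj1^{\otimes r})$ has entropy $\log\binom nr\ge r\log\frac nr$.

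The proof first replaces the entropy by the expectation of a sum of single-site observables, and then solves the resulting eigenvalue problem.

\subsection{Linearization of the entropy}
\begin{lemma}\label{lem_linear}
Let $1\le r\le n$ and $\rho\in\bar\St^n(\cH_X,\sigma^{\otimes n-r})$. Let $d=\dim\cH_X$, and let $\lambda_{\min}$ be the smallest nonzero eigenvalue of $\sigma$. Then
\begin{align}
-\log\binom nr-r\log\frac d{\lambda_{\min}}\le H(X_1^n)_\rho-\sum_{i=1}^n\tr[\rho K^X_i]\le r\log\frac nr+rd\log\ee\,.
\end{align}
\end{lemma}
\begin{proof}
Let $Q$ project onto the kernel of $\sigma$. Since $Q\ket\theta=0$, we have $Q\le\id-\theta$ and hence $\sum_i\tr[\rho Q_i]\le r$. Define the state $\tau:=(\sigma+\frac rnQ)/z$, where $z\le1+rd/n$. Nonnegativity of the relative entropy gives
\begin{align}
H(X_1^n)_\rho\le-\tr[\rho\log\tau^{\otimes n}]=\sum_i\tr[\rho K_i^X]+\log\frac nr\sum_i\tr[\rho Q_i]+n\log z\,,
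\end{align}
which implies the upper bound.

For the lower bound, note that
\begin{align}
\rho_{X_1^nE_1^n}\le\Pi_r\le\sum_{|I|=r}\id_I\otimes\theta^{\otimes I^c}\,.
\end{align}
Put $\hat\sigma:=\sigma+Q$, so that $\sigma\le\hat\sigma$, $\id_X\le\hat\sigma/\lambda_{\min}$ and $K^X=-\log\hat\sigma$. Tracing out $E_1^n$ yields $\rho\le\binom nr(d/\lambda_{\min})^r\hat\sigma^{\otimes n}$. The claim follows from the operator monotonicity of the logarithm.
\end{proof}

\subsection{Sums of single-site observables}
The next lemma reduces to the top eigenvalue of a Hamming ball, a quantity familiar from coding theory~\cite{FT}.

\begin{lemma}\label{lem_onebody}
Let $L$ be Hermitian with $\bra\theta L\ket\theta=0$, let $v=\norm{L\ket\theta}$, and let $1\le r\le n$. Every state $\omega$ supported in the range of $\Pi_r$ satisfies
\begin{align}
\sum_i\tr[\omega L_i]\le v\,x_r\sqrt n+r\norm L\,.
\end{align}
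Moreover, for some symmetric pure state in this range the left-hand side is at least $v\,x_r\sqrt n-3r\norm L$.
\end{lemma}
\begin{proof}
The operator $L':=(\id-\theta)L(\id-\theta)$ satisfies $\pm\sum_iL'_i\le\norm LN_\theta$, so its contribution is at most $r\norm L$ in absolute value. If $v=0$, then $L=L'$ and we are done. Otherwise $\ket\phi:=L\ket\theta/v$ is a unit vector orthogonal to $\ket\theta$, and
\begin{align}
\sum_iL_i=vJ+\sum_iL'_i\qquad\text{with}\qquad J:=\sum_i\big(\ket\phi\!\bra\theta+\ket\theta\!\bra\phi\big)_i\,.
\end{align}

Extend $\ket\theta,\ket\phi$ to an orthonormal basis. In the product basis, $\Pi_rJ\Pi_r$ is the adjacency matrix of a graph. A connected component is obtained by fixing the $j\le r$ sites that carry neither $\theta$ nor $\phi$, together with their labels. It is a Hamming ball of radius $r-j$ in $\{\theta,\phi\}^{n-j}$, and so is isomorphic to a subgraph of the component with $j=0$. The top eigenvalue $\mu$ is therefore attained on that component. By the Perron--Frobenius theorem, its eigenvector there is unique and positive, and hence symmetric.

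Consider the normalized uniform superpositions of the strings with $0,1,\dots,r$ letters $\phi$. In this basis $\Pi_rJ\Pi_r$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{j(n-j+1)}$ for $j=1,\dots,r$. The top eigenvalue of a nonnegative matrix is monotone in its entries. Thus
\begin{align}
x_r\sqrt n\ge\mu\ge x_r\sqrt{n-r}\ge x_r\sqrt n-\frac{x_r\,r}{\sqrt n}\ge x_r\sqrt n-2r\,.
\end{align}
Since $v\le\norm L$, both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sharp}}
By Remark~\ref{rmk_basic}(b), Lemma~\ref{lem_linear} applies to both $X=AB$ and $X=B$. We have $\log\binom nr\le r\log\frac{\ee n}r$ and $\log\frac nr\ge1$. Hence, uniformly over $\rho\in\bar\St^n(\cH_{AB},\sigma^{\otimes n-r})$,
\begin{align}
H(A_1^n|B_1^n)_\rho-nH(A|B)_\sigma=\sum_i\tr[\rho_{A_1^nB_1^nE_1^n}L_i]+O\Big(r\log\frac nr\Big)\,,
\end{align}
where $L:=(K-H(A|B)_\sigma)\otimes\id_E$ and the constant depends only on $\sigma$. This operator satisfies $\bra\theta L\ket\theta=0$ and $\norm{L\ket\theta}^2=V(A|B)_\sigma$. Now apply Lemma~\ref{lem_onebody} to $L$ and to $-L$. Its upper bound holds on all of $\bar\St^n$, and the marginals of the symmetric states that it provides lie in $\St^n$. \qed

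%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conversion between almost-iid and iid states}\label{sec_conv}
We now make~\eqref{eq_intro_conv} precise.

\begin{theorem}\label{thm_conv}
For every $d\ge2$ and $\eps\in(0,1)$ there is $\delta>0$ with the following property. Let $\dim\cH_X=d$, $\sigma\in\St(\cH_X)$, $n\ge1/\delta$, $r\le\delta n$ and $\rho\in\St^n(\cH_X,\sigma^{\otimes n-r})$. Then there is a swap protocol $\cP$ of cost at most $\eps n$ such that
\begin{align}
\norm{\cP(\tau)-\rho}_1\le\eps
\end{align}
for every permutation-invariant state $\tau$ on $X_1^n$ with $\|\tau_{X_1^2}-\sigma^{\otimes2}\|_1\le\delta$.
\end{theorem}

The state $\sigma^{\otimes n}$ is admissible both as the input and as the target. Letting $\eps$ tend to zero slowly with $n$ therefore gives the following statement.

\begin{corollary}\label{cor_conv}
Let $\sigma\in\St(\cH_X)$. Swap protocols of cost $o(n)$ and error $o(1)$ in trace distance achieve
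\begin{enumerate}[(i)]
\item $\sigma^{\otimes n}\to\rho^{(n)}$, for every sequence $\rho^{(n)}\in\St^n(\cH_X,\sigma^{\otimes n-r})$ with $r=o(n)$;
\item $\tau^{(n)}\to\sigma^{\otimes n}$, for every sequence of permutation-invariant states with $\tau^{(n)}_{X_1^2}\to\sigma^{\otimes2}$. By~\eqref{eq_marginals}, this includes $\tau^{(n)}=\rho^{(n)}$.
\end{enumerate}
\end{corollary}

Part (ii) also applies to every weakly almost-iid source~\cite{GDL} once its sites have been randomly permuted. This step needs only shared randomness, and we do not count it in the cost. A two-site condition of this kind also appears in~\cite{universal}.

\begin{remark}[Optimality of the hypotheses]\label{rmk_optimal}
Among permutation-invariant states, neither class in Corollary~\ref{cor_conv} can be enlarged, except by a vanishing trace distance. A sequence reachable from $\sigma^{\otimes n}$ at cost $o(n)$ is within $o(1)$ of almost-iid states with $o(n)$ defects. A sequence from which $\sigma^{\otimes n}$ is reachable at cost $o(n)$ has two-site marginals tending to $\sigma^{\otimes2}$. See Appendix~\ref{app_optimal}. Part (i) is thus an operational characterization of the almost-iid states of~\cite{MSR}.
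\end{remark}

The difficulty in Theorem~\ref{thm_conv} is that defects are defined relative to the purifying systems $E_1^n$, which the helper cannot touch. For mixed $\sigma$ they cannot in general be located, even with access to all of $X_1^n$. Instead, we add a little noise that makes all admissible inputs look alike (Section~\ref{sec_blur}). We then show that the target can be reached cheaply from the noisy state (Sections~\ref{sec_weak} and~\ref{sec_transport}).

\subsection{Smooth blurring}\label{sec_blur}
Fix a smooth probability density $f$ on the real affine space of Hermitian $d\times d$ matrices of unit trace. Choose it compactly supported among the positive definite matrices, and with $f(\gamma^T)=f(\gamma)$. Let $\Lambda_k$ be the channel that replaces a uniformly random set of $k$ sites by
\begin{align}
\zeta_k:=\int f(\gamma)\,\gamma^{\otimes k}\,\mathrm d\gamma\,.
\end{align}
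It is implemented by one swap of size $k$, and it commutes with permutations and with transposition.

Inserting systems at random positions is the idea behind Lami's blurring technique~\cite{lami}. The telescoping sum below is standard for the Wasserstein distance~\cite{DMTL,MSR2}. The point of the smooth mixture is that it permits an integration by parts, which gives closeness in trace distance.

\begin{lemma}\label{lem_blur}
There is a constant $c_d$ such that, for $1\le k<n$, every $\sigma\in\St(\cH_X)$ and every permutation-invariant state $\tau$ with $\|\tau_{X_1^2}-\sigma^{\otimes2}\|_1\le\delta$,
\begin{align}
\norm{\Lambda_k(\tau)-\Lambda_k(\sigma^{\otimes n})}_1\le c_d\,\frac nk\sqrt{\frac1k+\delta}\,.
\end{align}
\end{lemma}
\begin{proof}
Let $\{G_a\}$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian matrices, and let $\partial_a$ be the derivative in direction $G_a$. Since $\partial_a\gamma^{\otimes k+1}=(k+1)\PERM(G_a\otimes\gamma^{\otimes k})$, integration by parts gives
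\begin{align}\label{eq_parts}
\norm{\PERM(G_a\otimes\zeta_k)}_1=\frac1{k+1}\norm{\int\partial_af(\gamma)\,\gamma^{\otimes k+1}\,\mathrm d\gamma}_1\le\frac1k\int|\partial_af|\,.
\end{align}

Write $\tau^{[j]}$ for the marginal on the first $j$ sites, and put $m=n-k$. The partial trace of $\tau^{[j]}-\tau^{[j-1]}\otimes\sigma$ over site $j$ vanishes. Hence
\begin{align}\label{eq_telescope}
\tau^{[m]}-\sigma^{\otimes m}=\sum_{j=1}^m\big(\tau^{[j]}-\tau^{[j-1]}\otimes\sigma\big)\otimes\sigma^{\otimes m-j}=\sum_{j=1}^m\sum_aM_{j,a}\otimes G_a\otimes\sigma^{\otimes m-j}\,,
\end{align}
where $M_{j,a}=\tr_j[\tau^{[j]}Y_j]$ and $Y:=G_a-\tr[\sigma G_a]\,\id$.

Let $\bar Y$ be the average of $Y_j,\dots,Y_n$, which has more than $k$ terms. Permutation invariance gives $M_{j,a}=\tr_{j,\dots,n}[\tau\bar Y]$. We have $\norm Y\le2$ and $\tr[\sigma Y]=0$, so $|\tr[\tau Y_iY_l]|\le4\delta$ for $i\ne l$. By the Cauchy--Schwarz inequality,
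\begin{align}\label{eq_Mja}
\norm{M_{j,a}}_1=\max_{\norm Z\le1}\big|\tr[\tau(Z\otimes\bar Y)]\big|\le\sqrt{\tr[\tau\bar Y^2]}\le2\sqrt{\frac1k+\delta}\,.
\end{align}
Finally, $\Lambda_k(\tau)=\PERM(\tau^{[m]}\otimes\zeta_k)$, and likewise for $\sigma^{\otimes n}$. Therefore
\begin{align}
\Lambda_k(\tau)-\Lambda_k(\sigma^{\otimes n})\overset{\eqref{eq_telescope}}=\sum_{j,a}\PERM\big(M_{j,a}\otimes\sigma^{\otimes m-j}\otimes\PERM(G_a\otimes\zeta_k)\big)\,.
\end{align}
Equations~\eqref{eq_parts} and~\eqref{eq_Mja} give the claim with $c_d=2\sum_a\int|\partial_af|$.
\end{proof}

\subsection{Tensor powers of weak unitaries}\label{sec_weak}
Let the helper hold systems $F_1^n$ and a register $T$ with basis $\{\ket t\}$. Given unitaries $U_t$ on $XF$, we want to apply
\begin{align}\label{eq_W}
W:=\sum_t\proj t\otimes U_t^{\otimes n}\,.
\end{align}
Fix $\beta\in(0,\frac1{10}]$. Call an eigenvalue $u$ \emph{near} if $|u-1|\le\beta$, and \emph{far} otherwise. Let $P_t$ be the spectral projector of $U_t$ for the far eigenvalues, so that
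\begin{align}\label{eq_Pt}
\beta^2P_t\le(U_t-\id)^\dagger(U_t-\id)\,.
\end{align}
Let $\Pi_{\mathrm{far}}$ be the spectral projector of $\sum_t\proj t\otimes\sum_i(P_t)_i$ for the eigenvalues larger than $\beta n$. Finally, put
\begin{align}
g_d(\beta):=\frac{10}{\sqrt\beta}\big(h(5\beta)+5\beta\log d\big)\qquad\text{and}\qquad e_n(\beta):=\frac{10}{\sqrt\beta}\,\ee^{-\beta^2n}\,.
\end{align}
Note that $g_d(\beta)\to0$ as $\beta\to0$.

\begin{lemma}\label{lem_weak}
There is a unitary circuit $\cW$, made of workspace unitaries and of swaps of total cost at most $n\,g_d(\beta)$, such that
\begin{align}
\big\|\cW\ket\psi\ket0-(W\ket\psi)\ket0\big\|\le e_n(\beta)+2\norm{\Pi_{\mathrm{far}}\ket\psi}
\end{align}
for every unit vector $\ket\psi$ on $TX_1^nF_1^n$ and an arbitrary reference system. Here $\ket0$ is a fixed state of the remaining workspace.
\end{lemma}

The proof, in Appendix~\ref{app_weak}, combines known ideas. Weakly entangling unitaries can be implemented with few resources~\cite{CDKL}, and the control registers of many such unitaries can be compressed~\cite{berry,CGMSY}. Rare far eigenvalues are handled by a coherent variant of interaction-free measurement~\cite{kwiat}.

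\subsection{From couplings to protocols}\label{sec_transport}
The next proposition is the main step. It turns a permutation-invariant joint state that is close to $\theta$ on a single site into a cheap protocol between its two marginals. Recall that $E\cong X$ and $\ket\theta=\vc(\sqrt\sigma)$.

\begin{proposition}\label{prop_transport}
For every $d\ge2$ and $\eps>0$ there is $\eta\in(0,1)$ with the following property. Let $\dim\cH_X=d$, $\sigma\in\St(\cH_X)$ and $n\ge1/\eta$. Let $\omega$ be a permutation-invariant state on $X_1^nE_1^n$ with $\bra\theta\omega_{X_1E_1}\ket\theta\ge1-\eta$, and regard $\xi:=(\omega_{E_1^n})^T$ as a state on $X_1^n$. Then some swap protocol $\cP$ of cost at most $\eps n$ satisfies $\|\cP(\xi)-\omega_{X_1^n}\|_1\le\eps$.
\end{proposition}
\begin{proof}
Choose $\beta\in(0,\frac1{10}]$ with $2g_d(\beta)\le\eps$, and put $a:=\beta^3/4$. We choose $\eta$ at the end.

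\medskip\noindent\emph{Step 1: Two symmetric purifications.}
Let $F\cong XE$, and let $\ket{\bar\theta}_F$ be the complex conjugate of $\ket\theta$. Define
\begin{align}
\ket\Xi:=\vc(\sqrt\xi)_{X_1^nE_1^n}\otimes\ket{\bar\theta}_F^{\otimes n}\,,\qquad\ket\Omega:=\vc(\sqrt\omega)_{(XE)_1^nF_1^n}\,,\qquad\ket\Theta:=\vc(\theta)=\ket\theta_{XE}\ket{\bar\theta}_F\,.
\end{align}
Both $\ket\Xi$ and $\ket\Omega$ are symmetric under permutations of the sites $X_iE_iF_i$. Their marginals on $X_1^n$ are $\xi$ and $\omega_{X_1^n}$. Their marginals on $E_1^n$ are \emph{both} equal to $\omega_{E_1^n}$.

Let $\omega'$ and $\xi'$ be the marginals of $\omega$ and $\xi$ on the sites $2,\dots,n$. The gentle measurement lemma~\cite[Section~9.4]{wilde} gives $\norm{\omega-\theta_1\omega\theta_1}_1\le2\sqrt\eta$. The operator $\theta\otimes\omega'-\theta_1\omega\theta_1$ is positive and has trace at most $\eta$. Hence $\norm{\omega-\theta\otimes\omega'}_1\le3\sqrt\eta$. Tracing out $X_1^n$ and transposing gives $\norm{\xi-\sigma\otimes\xi'}_1\le3\sqrt\eta$.

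The Powers--St\o rmer inequality~\cite{PS} states that $\|\sqrt M-\sqrt{M'}\|_2^2\le\norm{M-M'}_1$ for $M,M'\ge0$. So each of $\ket\Xi$ and $\ket\Omega$ is within $\kappa:=(3\sqrt\eta)^{1/2}$ of a vector that equals $\ket\Theta$ on the first site. By symmetry,
\begin{align}\label{eq_kappa}
\norm{(\id-\Theta)_i\ket\Psi}\le\kappa\qquad\text{for all $i$ and }\Psi\in\{\Xi,\Omega\}\,.
\end{align}

Let $0\le O\le\id$ act on $XEF$, and put $Y=O-\bra\Theta O\ket\Theta\,\id$, so that $\norm Y\le1$. For $i\ne j$ we have $\Theta_iY_iY_j\Theta_i=0$. With~\eqref{eq_kappa} this gives $|\bra\Psi Y_iY_j\ket\Psi|\le2\kappa$. Expanding the square yields a law of large numbers,
\begin{align}\label{eq_LLN}
\Big\|\Big(\frac1n\sum_iO_i-\bra\Theta O\ket\Theta\Big)\ket\Psi\Big\|\le\nu:=\sqrt{\frac1n+2\kappa}\qquad\text{for }\Psi\in\{\Xi,\Omega\}\,.
\end{align}

\medskip\noindent\emph{Step 2: An exact but expensive conversion.}
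Let $U$ be a Haar-random unitary on $XF$. We claim that
\begin{align}\label{eq_twirl}
\int U^{\otimes n}\big(\proj\Xi-\proj\Omega\big)(U^\dagger)^{\otimes n}\,\mathrm dU=0\,.
\end{align}
The same fact underlies the random purification channel~\cite{TWZ}. By Schur--Weyl duality, the average is the Hilbert--Schmidt projection onto the span of the operators $\pi\otimes Z$, where $\pi$ permutes the systems $X_iF_i$ and $Z$ acts on $E_1^n$. For a symmetric vector we have $\bra\Psi\pi\otimes Z\ket\Psi=\bra\Psi\id\otimes Z\pi^{-1}\ket\Psi$. This depends only on the marginal on $E_1^n$, which proves~\eqref{eq_twirl}.

Define
\begin{align}
p(U):=1-|\bra\Theta U\ket\Theta|^2\,,\qquad\chi(x):=\max\{0,1-x/a\}\,,\qquad z^2:=\int\chi(p(U))^2\,\mathrm dU\,.
\end{align}
If $\norm{U-\id}\le a/4$, then $p(U)\le a/2$ and $\chi(p(U))\ge\frac12$. Thus $z\ge z_0$ for some $z_0>0$ that depends only on $d$ and $a$.

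By Carath\'eodory's theorem, there are finitely many unitaries $U_t$ with probabilities $w_t$ that reproduce both the average~\eqref{eq_twirl} and the average defining $z^2$. Neither average depends on the phases of the $U_t$, so we may assume $\bra\Theta U_t\ket\Theta\ge0$. By~\eqref{eq_twirl}, the two vectors
\begin{align}
\ket{\hat\Psi}:=\sum_t\sqrt{w_t}\,\ket t_T\otimes U_t^{\otimes n}\ket\Psi\,,\qquad\Psi\in\{\Xi,\Omega\}\,,
\end{align}
purify the same state on $X_1^nE_1^nF_1^n$. Hence there is a unitary $\Gamma$ on $T$ alone with
\begin{align}\label{eq_Gamma}
\Gamma\ket{\hat\Xi}=\ket{\hat\Omega}\,.
\end{align}

\medskip\noindent\emph{Step 3: Localization.}
We show that the same $\Gamma$ works approximately when only those $U_t$ are kept that almost fix $\ket\Theta$. Let $W$ be as in~\eqref{eq_W}, and define the unit vector
\begin{align}
\ket\varphi_T:=\frac1z\sum_t\sqrt{w_t}\,\chi(p(U_t))\ket t\,.
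\end{align}
Equation~\eqref{eq_LLN} for $O=U_t^\dagger(\id-\Theta)U_t$ reads $\norm{(N_\Theta/n-p(U_t))U_t^{\otimes n}\ket\Psi}\le\nu$. Since $\chi$ is $\frac1a$-Lipschitz, the spectral theorem gives
\begin{align}
\norm{\big(\chi(N_\Theta/n)-\chi(p(U_t))\big)U_t^{\otimes n}\ket\Psi}\le\frac\nu a\,.
\end{align}
Squaring and averaging over $t$ yields
\begin{align}\label{eq_filter}
\big\|\chi(N_\Theta/n)\ket{\hat\Psi}-z\,W\ket\varphi\ket\Psi\big\|\le\frac\nu a\qquad\text{for }\Psi\in\{\Xi,\Omega\}\,.
\end{align}
The operator $\chi(N_\Theta/n)$ enters only the analysis. It does not act on $T$, so it commutes with $\Gamma$. Equations~\eqref{eq_Gamma} and~\eqref{eq_filter} therefore imply
\begin{align}\label{eq_local}
\big\|\Gamma W\ket\varphi\ket\Xi-W\ket\varphi\ket\Omega\big\|\le\frac{2\nu}{az_0}\,.
\end{align}

\medskip\noindent\emph{Step 4: The protocol.}
Every $t$ that occurs in $\ket\varphi$ has $p(U_t)<a$, and hence
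\begin{align}
\norm{(U_t-\id)\ket\Theta}^2=2-2\sqrt{1-p(U_t)}\le2a\,.
\end{align}
By~\eqref{eq_Pt}, $\bra\Theta P_t\ket\Theta\le2a/\beta^2=\beta/2$. Equation~\eqref{eq_LLN} for $O=P_t$ and Chebyshev's inequality give $\norm{\Pi_{\mathrm{far}}\ket\varphi\ket\Psi}\le2\nu/\beta$ for $\Psi\in\{\Xi,\Omega\}$. So the circuit $\cW$ of Lemma~\ref{lem_weak} reproduces $W$ on both vectors, up to an error $e_n(\beta)+4\nu/\beta$.

The helper prepares $\ket\varphi\ket{\bar\theta}^{\otimes n}\ket0$ and applies $\cW^{-1}\Gamma\cW$. Swaps are their own inverses, so this is a swap protocol $\cP$ of cost at most $2ng_d(\beta)\le\eps n$. It does not act on $E_1^n$, which purifies the input $\xi$. By unitarity and~\eqref{eq_local},
\begin{align}
\frac12\norm{\cP(\xi)-\omega_{X_1^n}}_1\le\big\|\Gamma\cW\ket\varphi\ket\Xi\ket0-\cW\ket\varphi\ket\Omega\ket0\big\|\le\frac{2\nu}{az_0}+2e_n(\beta)+\frac{8\nu}\beta\,.
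\end{align}
The numbers $\beta$, $a$ and $z_0$ depend only on $d$ and $\eps$. Since $n\ge1/\eta$, the right-hand side is at most $\eps/2$ once $\eta$ is small enough in terms of $d$ and $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_conv}}
Take $\eta$ from Proposition~\ref{prop_transport}, applied with $\eps/2$. Choose $\lambda\in(0,\eta/2]$ with $h(\lambda)+\lambda\log d\le\eps/2$. Let $\delta\le\lambda/2$ and $k=\lfloor\lambda n\rfloor$. Since $n\ge1/\delta$, we have $n\ge1/\eta$ and $k\ge\lambda n/2\ge1$. By~\eqref{eq_swapcost}, the channel $\Lambda_k$ costs at most $\eps n/2$.

Let $\rho_{X_1^nE_1^n}$ be the permutation-invariant extension of the target, and blur its \emph{purifying} systems:
\begin{align}
\omega:=(\id_{X_1^n}\otimes\Lambda_k)(\rho_{X_1^nE_1^n})\,.
\end{align}
This state is permutation-invariant and has $\omega_{X_1^n}=\rho$. The system $E_1$ is replaced with probability $k/n$, so~\eqref{eq_marginals} gives $\bra\theta\omega_{X_1E_1}\ket\theta\ge1-\delta-\lambda\ge1-\eta$. Proposition~\ref{prop_transport} thus provides a protocol $\cP'$ of cost at most $\eps n/2$ with $\norm{\cP'(\xi)-\rho}_1\le\eps/2$, where
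\begin{align}
\xi=(\omega_{E_1^n})^T=\Lambda_k(\tau')\qquad\text{and}\qquad\tau':=(\rho_{E_1^n})^T\,.
\end{align}

The state $\tau'$ is permutation-invariant. By~\eqref{eq_marginals}, its two-site marginal is within $3\sqrt\delta$ of $\sigma^{\otimes2}$, and the same holds for every admissible input $\tau$. Applying Lemma~\ref{lem_blur} to both states gives
\begin{align}
\norm{\Lambda_k(\tau)-\xi}_1\le\frac{4c_d}\lambda\sqrt{\frac{2\delta}\lambda+3\sqrt\delta}\,.
\end{align}
This is at most $\eps/2$ if $\delta$ is small enough in terms of $d$ and $\eps$. The protocol $\cP=\cP'\circ\Lambda_k$ has the required properties. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for information measures}\label{sec_robust}
\subsection{A general criterion for robustness}
\begin{corollary}\label{cor_general}
Let $\mathcal F$ assign a real number to every state on $X_1^n$, for every $n$. Assume that
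\begin{enumerate}[(a)]
\item for some constant $c_0$, every swap protocol $\cP$ of cost $c$ satisfies $\mathcal F(\cP(\tau))\le\mathcal F(\tau)+c_0c$ for all $\tau$;
\item $|\mathcal F(\alpha^{(n)})-\mathcal F(\omega^{(n)})|=o(n)$ whenever $\|\alpha^{(n)}-\omega^{(n)}\|_1\to0$.
\end{enumerate}
Then, for $\rho^{(n)}$ and $\tau^{(n)}$ as in Corollary~\ref{cor_conv},
\begin{align}
\mathcal F(\rho^{(n)})=\mathcal F(\sigma^{\otimes n})+o(n)\qquad\text{and}\qquad\mathcal F(\tau^{(n)})\ge\mathcal F(\sigma^{\otimes n})-o(n)\,.
\end{align}
\end{corollary}
\begin{proof}
By (a) and (b), each conversion in Corollary~\ref{cor_conv} increases $\mathcal F$ by at most $o(n)$.
\end{proof}

Both $H(A_1^n|B_1^n)$ and its negative satisfy (a) by Lemma~\ref{lem_cost}(ii), and (b) by~\cite{AF}. Hence~\eqref{eq_MSR} holds for all permutation-invariant states whose two-site marginals converge to $\sigma^{\otimes2}$.

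By Lemma~\ref{lem_cost}(i), condition (a) also holds for every LOCC monotone that grows by at most a constant when a Bell pair is added. Examples that satisfy (b) as well~\cite{AF,winter} are squashed entanglement, entanglement of formation, entanglement cost, and the relative entropy of entanglement with its regularization. This recovers the robustness of these measures on $\St^n$ (compare~\cite{MSR,MSR2,datta,EC1}), without using a formula for any of them.

\subsection{Robustness of the distillable entanglement}
Let $E_D(\alpha)$ be the supremum of the rates at which two-way LOCC produces Bell pairs $\Phi$ from many copies of $\alpha$, with vanishing error.

\begin{theorem}\label{thm_ED}
Let $\sigma_{AB}\in\St(\cH_{AB})$, $r=o(n)$ and $\rho^{(n)}\in\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$. Then
\begin{align}
\lim_{n\to\infty}\frac1nE_D(\rho^{(n)})=E_D(\sigma)\,.
\end{align}
\end{theorem}

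The inequality ``$\ge$'' is due to Datta~\cite{datta}, who also proved equality for pure $\sigma$. The new part is ``$\le$'' for mixed $\sigma$, although our proof gives both directions.

Two points need attention. The quantity $E_D(\rho^{(n)})$ refers to many copies of $\rho^{(n)}$, over which the conversion error would accumulate. Also, the conversion consumes Bell pairs, which might help even when $E_D(\sigma)=0$. The next two lemmas deal with these points.

\begin{lemma}\label{lem_remove}
Let $\beta\in(0,\frac1{10}]$, and let $\alpha,\alpha'$ be states of a $D$-dimensional system with $\norm{\alpha-\alpha'}_1\le\beta^3/2$. Regard this system as one site. Then swap protocols of cost at most $m\,g_D(\beta)$ map $\alpha^{\otimes m}$ to $\alpha'^{\otimes m}$, with an error that vanishes as $m\to\infty$.
\end{lemma}
\begin{proof}
We use an operator from~\cite{DR}. Let $\Delta$ be the positive part of $\alpha-\alpha'$, and put $G:=\alpha'^{1/2}(\alpha'+\Delta)^{-1/2}$, with the inverse taken on the support. Then $G^\dagger G\le\id$. From $\alpha\le\alpha'+\Delta$ we get $G\alpha G^\dagger\le\alpha'$. Since $\bar G:=(G+G^\dagger)/2\le\id$, we also get
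\begin{align}\label{eq_DR}
\tr[(\id-\bar G)\alpha]\le\tr[(\id-\bar G)(\alpha'+\Delta)]=1+\tr[\Delta]-\tr\big[\alpha'^{1/2}(\alpha'+\Delta)^{1/2}\big]\le\tr[\Delta]\,.
\end{align}

Let $\alpha''$ be the normalization of $\alpha'-G\alpha G^\dagger$, or any state if this operator vanishes. The channel $Z\mapsto GZG^\dagger+\tr[(\id-G^\dagger G)Z]\,\alpha''$ maps $\alpha$ exactly to $\alpha'$. It has a unitary dilation $U$, with an ancilla $F$, such that $\bra0_FU\ket0_F=G$. Let $\ket\psi$ be a purification of $\alpha$, tensored with $\ket0_F$. By~\eqref{eq_DR},
\begin{align}
\norm{(U-\id)\ket\psi}^2=2\,\tr[(\id-\bar G)\alpha]\le2\,\tr[\Delta]\le\beta^3/2\,.
\end{align}
By~\eqref{eq_Pt}, a far eigenvalue of $U$ has probability at most $\beta/2$ in $\ket\psi$. The law of large numbers gives $\norm{\Pi_{\mathrm{far}}\ket\psi^{\otimes m}}\to0$. Now apply Lemma~\ref{lem_weak} with trivial $T$.
\end{proof}

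\begin{lemma}\label{lem_ebits}
Suppose that LOCC maps $\alpha^{\otimes m}\otimes\Phi^{\otimes\lfloor cm\rfloor}$ to $\alpha'^{\otimes m}$, with an error that vanishes as $m\to\infty$. Then $E_D(\alpha')\le E_D(\alpha)+c$.
\end{lemma}
\begin{proof}
We use two facts about states on $\mathbb C^M\otimes\mathbb C^M$. The isotropic state whose overlap with the maximally entangled state is $1/M$ is separable~\cite{HH}. Any state with a larger overlap has $E_D>0$~\cite{HH,BDSW}.

We may assume $c<E_D(\alpha')$. Take $R$ strictly between the two. Then LOCC maps $\alpha^{\otimes m}\otimes\Phi^{\otimes\lfloor cm\rfloor}$ to $\Phi^{\otimes\lfloor Rm\rfloor}$ with vanishing error. Run this protocol with the input Bell pairs replaced by the separable isotropic state, which dominates $2^{-cm}\Phi^{\otimes\lfloor cm\rfloor}$. For large $m$, the overlap of the output with $\Phi^{\otimes\lfloor Rm\rfloor}$ is at least $2^{-cm-1}>2^{-\lfloor Rm\rfloor}$. Hence $E_D(\alpha)>0$.

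For $0<R'<E_D(\alpha)$, the input Bell pairs can therefore be distilled from $\lceil cm/R'\rceil$ further copies of $\alpha$. This shows $E_D(\alpha)\ge R/(1+c/R')$. Letting $R'\to E_D(\alpha)$ gives $R\le E_D(\alpha)+c$. Finally, let $R\to E_D(\alpha')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ED}]
Let $d=\dim\cH_{AB}$ and fix $\beta\in(0,\frac1{10}]$. For large $n$, Corollary~\ref{cor_conv} provides protocols from $\sigma^{\otimes n}$ to $\rho^{(n)}$ and back, each with cost at most $\beta n$ and error at most $\beta^3/2$. Fix such an $n$. Apply either protocol to $m$ independent blocks, and then apply Lemma~\ref{lem_remove} with $D=d^n$.

The error of the combined conversion vanishes as $m\to\infty$. Since $g_{d^n}(\beta)\le n\,g_d(\beta)$, Lemma~\ref{lem_cost}(i) shows that it consumes at most $4n(\beta+g_d(\beta))$ Bell pairs per block. Lemma~\ref{lem_ebits}, used in both directions, and the identity $E_D(\sigma^{\otimes n})=nE_D(\sigma)$ give
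\begin{align}
\Big|\frac1nE_D(\rho^{(n)})-E_D(\sigma)\Big|\le4\big(\beta+g_d(\beta)\big)\,.
\end{align}
The right-hand side tends to zero with $\beta$.
\end{proof}

Permutation invariance is not needed for Theorem~\ref{thm_sharp}. Our proofs of Theorems~\ref{thm_conv} and~\ref{thm_ED} do rely on it, in particular through~\eqref{eq_twirl}. We leave the following open.

\begin{question}
For $r=o(n)$, can every $\rho\in\bar\St^n(\cH_{AB},\sigma^{\otimes n-r})$ be prepared from $\sigma^{\otimes n}$ with vanishing error and $o(n)$ qubits of communication?
\end{question}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem_weak}}\label{app_weak}
\paragraph{One site.}
Give the helper a qutrit $C$ in the state $\ket0$. A \emph{free step} is a fixed unitary on $C$. An \emph{active step} applies to $C$ a unitary that fixes $\ket0$, controlled on $t$ and on the eigenvalue $u$ of $U_t$ on $XF$. It thus needs the site only when $C\ne0$. We construct a sequence of steps that maps $\ket0$ exactly to $u\ket0$. It has two stages.

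The first stage treats the far eigenvalues. Let $\ell$ be an even integer with $\beta^{-1/2}\le\ell\le\beta^{-1/2}+2$. Let $R$ be the rotation by $\pi/(2\ell)$ in the plane spanned by $\ket0$ and $\ket1$. Let $Z$ be the active step that multiplies $\ket1$ by $-1$ if $u$ is near, and does nothing if $u$ is far. Apply $(ZR)^\ell$, then the active step that multiplies $\ket1$ by $u$, and then $(ZR)^{-\ell}$.
\begin{itemize}
\item If $u$ is far, then $(ZR)^\ell\ket0=\ket1$, and the result is $u\ket0$.
\item If $u$ is near, then $(ZR)^2=\id$, and the result is $\ket0$. The qutrit only visits the states $\ket0$ and $R^{\pm1}\ket0$. So the probability of $C\ne0$ never exceeds $\sin^2\frac\pi{2\ell}\le3\beta$.
\end{itemize}

The second stage treats the near eigenvalues. Put $u'=u$ if $u$ is near and $u'=1$ otherwise. Then $y:=(u'-1)/\beta$ satisfies $|y|\le1$. Let $R'$ be the rotation in the same plane with $R'\ket0=(\ket0+\sqrt\beta\ket1)/\sqrt{1+\beta}$. Apply $R'$, then an active step with $\ket1\mapsto y\ket1+\sqrt{1-|y|^2}\ket2$, and then $R'^{-1}$. The amplitude of $\ket0$ is now
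\begin{align}
\frac{1+\beta y}{1+\beta}=\frac{u'}{1+\beta}\,.
\end{align}
The remaining component has norm $q$, where $q^2=1-(1+\beta)^{-2}\le2\beta$ does not depend on $u$. A second active step maps this component to $u'q\ket1$. The state is then $u'$ times a fixed unit vector, and a free step maps it to $u'\ket0$.

Together the two stages produce $u\ket0$, using $2\ell+3\le5/\sqrt\beta$ active steps. If $u$ is near, the probability of $C\ne0$ is at most $3\beta$ before each of them.

\paragraph{All sites.}
Run the sequence on all sites in parallel, with qutrits $C_1^n$. This ideal circuit implements $W$ exactly. Put $k=\lfloor5\beta n\rfloor$. We obtain $\cW$ by replacing each layer of active steps by the following operations.
\begin{enumerate}[(1)]
\item Coherently write the set $\{i:C_i\ne0\}$ into the register $I$ if it has at most $k$ elements. Otherwise leave $I$ empty.
\item Perform a swap of size $k$, apply the active steps for the sites in $I$ inside the workspace, and swap back.
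\item Uncompute $I$. This is possible because active steps preserve the set $\{i:C_i\ne0\}$.
\end{enumerate}
There are at most $10/\sqrt\beta$ swaps, so~\eqref{eq_swapcost} bounds the cost by $n\,g_d(\beta)$. Each new layer agrees with the ideal one on the subspace in which at most $k$ qutrits are nonzero.

Suppose first that $\Pi_{\mathrm{far}}\ket\psi=0$. Decompose $\ket\psi$ according to $t$ and to the eigenvalues $u_1,\dots,u_n$ of $U_t$ on the sites. These components remain orthogonal in the ideal circuit. In each of them the qutrits are in a product state, and at most $\beta n$ eigenvalues are far. More than $k$ qutrits can be nonzero only if more than $4\beta n$ of the near sites have $C_i\ne0$. By Hoeffding's inequality, this has probability at most $\ee^{-2\beta^2n}$.

On the ideal intermediate state, a new layer thus differs from the ideal one by at most $2\ee^{-\beta^2n}$ in norm. Summing over the layers bounds the error by $e_n(\beta)$. For general $\ket\psi$, the component $\Pi_{\mathrm{far}}\ket\psi$ adds at most twice its norm. \qed

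\section{Justification of Remark~\ref{rmk_optimal}}\label{app_optimal}
Let $\cP$ have cost $c\le n$. Since $d\ge2$, the sizes of its swaps add up to at most $c$.

Run $\cP$ on the systems $X_1^n$ of $\ket\theta^{\otimes n}$. For each value of $I$, a swap of size $k$ acts on at most $k$ sites. It therefore maps the range of $\Pi_j\otimes\id$ into that of $\Pi_{j+k}\otimes\id$, where $\id$ acts on the workspace. Hence $\PERM(\cP(\sigma^{\otimes n}))$ is almost-iid with $\lfloor c\rfloor$ defects. A permutation-invariant state within $\eps$ of $\cP(\sigma^{\otimes n})$ is also within $\eps$ of this state.

For the second claim, note that $I$ acts only as a control. Measuring it just before a swap changes the state of $X_1^n$ neither before nor just after that swap. For each outcome, a uniformly random pair of sites meets $I$ with probability at most $2k/n$. So the swap changes the averaged two-site marginal by at most $4k/n$ in trace norm. If $\tau$ is permutation-invariant and $\norm{\cP(\tau)-\sigma^{\otimes n}}_1\le\eps$, it follows that $\|\tau_{X_1^2}-\sigma^{\otimes2}\|_1\le\eps+4c/n$. \qed

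%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
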